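# Sharp small-noise rates for a less informed leader in a linear-quadratic Stackelberg game, with an application to formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic Stackelberg stochastic differential game with $N$ fully informed followers and a leader whose sensor has noise of size $\epsilon$. As in the work of Li, Hu, Shi and Zheng, her control need only be adapted to the observation that it generates. The followers act on forecasts of this control, so its choice affects what she learns. We ask how much she loses compared with a fully informed leader. We assume constant coefficients, a main disturbance that stops before the horizon, remaining noise of size $\epsilon$, a solvable Riccati system for the followers, and certain rank conditions. For a scalar sensor we prove that the loss has exact order $\epsilon^{1/(r+1)}$, $\epsilon^{2/(2r+3)}$, $\epsilon^{1/(2r+2)}$ or $1$, where $r$ is a relative degree. Two explicit matrices decide which case occurs. The lower bounds hold for all admissible controls, linear or not. The first three rates all occur in a planar formation with terminal costs, on any graph that connects the sensed follower to the leader.

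## 1. Introduction

In a robot formation the leader need not be the best informed agent. The followers may see a moving target while she has only a noisy reading of one follower's position. Even if they have no interest in the target, they care about where she will go. If her future motion depends on the target, their present motion does too, and her sensor may pick this up.

In the open-loop Stackelberg game of Yong [17], such anticipation appears as a backward equation in the leader's state. Partial observation adds a difficulty, because the observation filtration depends on the control. A classical remedy admits only controls that are also adapted to the uncontrolled observation; see Bensoussan [2], Wang, Wu and Xiong [16], and Zheng and Shi [18]. Sun and Xiong [13] dropped this requirement for forward systems. Li, Hu, Shi and Zheng [9] dropped it for a leader who knows less than her followers, and treated her filtering error as independent of her control. Lin and Shi [10] consider a related game with jumps.

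The combination in [9] suggests a question that, to our knowledge, has not been asked. *If the leader chooses her control partly for what the followers' forecasts will tell her, how close can she come to the full-information value?*

Economists have studied this circularity. Bernanke and Woodford [3] discuss a central bank that reacts to private forecasts. Svensson and Woodford [14] show that estimation and control do not separate when the policymaker is the less informed party. Lubik, Matthes and Mertens [12] find belief-driven equilibria in that setting. Babichenko [1] studies linear-Gaussian games in which actions move the opponents' signals. We know of no bounds in this literature on the optimal loss over nonlinear controls. For forward systems, the accuracy attainable as the observation noise vanishes is classical [8].

Our contributions, under assumptions (A1)–(A3) below, are the following.

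1. We find the exact order of the loss in four cases, which cover every scalar sensor under a constant-rank condition (Theorem 4.2). The rates $\epsilon^{1/(r+1)}$ and $1$ have counterparts in linear filtering. The other two come from distorting the leader's plan in order to communicate.
2. We prove the lower bounds over the whole admissible set. In the third case, the signal produced by the leader's ideal plan jams her own sensor.
3. We construct admissible controls that attain the rates. The main difficulty is to make the forecasts that carry the information come true exactly.
4. We compute the rates for a planar formation (Corollary 5.1). Neither the graph nor the distance from the sensed follower to the leader affects the exponent.

We borrow several ideas from information theory: the mutual information formula of Kadota, Zakai and Ziv [6], Kolmogorov's entropy bound for Brownian motion [7], and the feedback idea of Schalkwijk and Kailath [11] of transmitting the receiver's current error.

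Section 2 formulates the game. Sections 3 and 4 treat the followers and the leader. Section 5 gives the application, and Section 6 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2. Problem Formulation

Let $W^0,W^1,W^2$ be independent Brownian motions of dimensions $l_0,l_1,l_2$, with augmented filtration $\mathbb F=(\mathcal F_t)$. Let $L^2_{\mathbb F}$ be the space of progressively measurable processes with $\|u\|^2=\mathbb E\int_0^T|u_t|^2dt<\infty$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $K^+$ for the pseudoinverse of a matrix $K$. The positive constants $c,C$ depend neither on $\epsilon$ nor on the control. The notation $x\asymp y$ means $cy\le x\le Cy$ for small $\epsilon$.

Fix $0<\tau<T$. The state $X\in\mathbb R^n$ and the leader's observation $Y\in\mathbb R^{l_2}$ satisfy $X_0=x_0$, $Y_0=0$ and

$$
\begin{aligned}
dX&=\Big[AX+\sum_{i=1}^NB_{1i}u_{1i}+B_2u\Big]dt+\mathbf 1_{[0,\tau]}C_0\,dW^0+\epsilon\,(C_1dW^1+C_2dW^2),\\
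dY&=f_2X\,dt+\epsilon K_2\,dW^2 .
\end{aligned}\tag{2.1}
$$

We call $W^0$ the disturbance. The matrices $C_1,C_2$ may be zero. The costs of the followers and of the leader are

$$
\begin{aligned}
J_{1i}&=\mathbb E\Big[\int_0^T\big(\langle Q_{1i}X,X\rangle+\langle R_{1i}u_{1i},u_{1i}\rangle\big)dt+\langle G_{1i}X_T,X_T\rangle\Big],\\
J_2&=\mathbb E\Big[\int_0^T\big(\langle Q_2X,X\rangle+\langle R_2u,u\rangle\big)dt+\langle G_2X_T,X_T\rangle\Big].
\end{aligned}
$$

Put $S_i=B_{1i}R_{1i}^{-1}B_{1i}^\top$, $S=(S_1,\dots,S_N)$ and $A_N=I_N\otimes A^\top$. Let $Q_1,G_1\in\mathbb R^{Nn\times n}$ be the vertical stacks of the $Q_{1i}$ and of the $G_{1i}$. We assume:

**(A1)** All matrices are constant, $Q_{1i},G_{1i},Q_2,G_2\ge0$, $R_{1i},R_2>0$, and $K_2$ is invertible.

**(A2)** The Riccati equation
$$\dot P+A_NP+PA-PSP+Q_1=0,\qquad P_T=G_1,\tag{2.2}$$
has a solution on $[0,T]$. This is automatic when $N=1$.

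Given a process $u\in L^2_{\mathbb F}$, the followers play an open-loop Nash equilibrium in $L^2_{\mathbb F}$. It is unique by Lemma 3.1. Let $Y^u$ and $J_2(u)$ be the resulting observation and cost. Following [9], put

$$\mathcal U^L_{ad}=\{u\in L^2_{\mathbb F}:\ u\text{ is adapted to the augmented filtration of }Y^u\}.$$

Our object is the **loss**

$$\mathcal D(\epsilon)=\inf_{u\in\mathcal U^L_{ad}}J_2(u)-\min_{u\in L^2_{\mathbb F}}J_2(u).$$

**Remark 2.1.** We adjust the model of [9, Section 4] in three ways.

- The followers there see only $W^1$, yet are assumed to know what the leader knows. Since $Y$ has a martingale part driven by $W^2$, we let them see all the noise.
- We take $R_2>0$. With a negative weight, rapidly oscillating deterministic controls drive $J_2$ to $-\infty$.
- We keep the coupling between the followers in (2.2), as the Nash property requires.

As in [9], the leader chooses a *process*, which the followers take as given. Admissibility does not require the associated feedback law to determine that process uniquely. Commitment to a feedback law is a different game, studied for instance in [5].

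## 3. The Followers' Problem

Put $F=A_N-PS$. Define $\Psi$ by $\dot\Psi=\Psi F$, $\Psi_T=I$, and let $\Gamma=\Psi PB_2$. These functions are analytic on $[0,T]$. Let $\mathcal E$ be the span of the ranges of the matrices $\Gamma_t$. By analyticity, $\int\Gamma\Gamma^\top dt$ has range $\mathcal E$ on every nondegenerate subinterval. The followers' **forecast** is the $\mathcal E$-valued martingale

$$M^u_t=\mathbb E\Big[\int_0^T\Gamma_su_s\,ds\ \Big|\ \mathcal F_t\Big].$$

**Lemma 3.1.** *For every $u\in L^2_{\mathbb F}$ the followers have a unique Nash equilibrium. It is $u_{1i}=-R_{1i}^{-1}B_{1i}^\top p^i$, where the stack $p$ of the $p^i$ is*

$$p=PX+\varphi,\qquad \varphi_t=\Psi_t^{-1}\Big(M^u_t-\int_0^t\Gamma_su_s\,ds\Big).$$

*Proof.* Each follower's problem is strictly convex. So a profile is an equilibrium exactly when $u_{1i}=-R_{1i}^{-1}B_{1i}^\top p^i$, where

$$-dp=(A_Np+Q_1X)\,dt-d(\text{martingale}),\qquad p_T=G_1X_T.$$

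By (2.2), this is equivalent to the following equation for $\varphi=p-PX$:

$$-d\varphi=(F\varphi+PB_2u)\,dt-d(\text{martingale}),\qquad\varphi_T=0.$$

Its unique solution is the stated one. The state then solves a linear forward equation with drift $(A-SP)X-S\varphi+B_2u$. ∎

Let $\mathcal H=\begin{pmatrix}A&-S\\-Q_1&-A_N\end{pmatrix}$. We define two kernels, the first restricted to $\mathcal E$:

$$g(t,s)=(f_2,0)\,e^{\mathcal H(t-s)}\binom{0}{\Psi_s^{-1}},\qquad g^0(t,s)=(f_2,0)\,e^{\mathcal H(t-s)}\binom{C_0}{P_sC_0}.\tag{3.1}$$

**Lemma 3.2.** *For every $u\in L^2_{\mathbb F}$,*

$$dY^u_t=\Big[c^u_t+(\mathcal Lu)_t+\int_0^{t\wedge\tau}g^0(t,s)\,dW^0_s+\int_0^tg(t,s)\,dM^u_s\Big]dt+\epsilon\,d\Xi_t .$$

*Here $c^u$ is deterministic and $\mathcal L$ is a Volterra operator with bounded deterministic kernel. Moreover $d\Xi=\xi\,dt+K_2dW^2$, where $\xi$ is a centered process, linear in $(W^1,W^2)$, with bounded variance. Neither $\xi$ nor $\mathcal L$ depends on $u$ or $\epsilon$.*

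*Proof.* Let $\Phi$ be the transition matrix of $A-SP$. If $(x,p)$ follows the flow of $\mathcal H$, then $\varphi=p-Px$ satisfies $\dot\varphi=-F\varphi$, and $\dot x=(A-SP)x-S\varphi$. Hence

$$g^0(t,s)=f_2\Phi(t,s)C_0,\qquad g(t,s)=-\int_s^tf_2\Phi(t,s')S\Psi_{s'}^{-1}ds'.$$

Insert Lemma 3.1 into the variation-of-constants formula for $X$, and integrate the term containing $M^u$ by parts. ∎

In particular, for deterministic $w$, the integral $\int w\,d\Xi$ is centered Gaussian with standard deviation at most $C\|w\|_{L^2(0,T)}$.

## 4. The Leader's Problem

### 4.1. The ideal plan and the main result

Consider the noise-free, fully informed leader's problem on $[s,T]$ with initial state $x$. Her cost is coercive and strictly convex in her control. The optimality system is therefore a linear two-point boundary value problem with analytic coefficients that is uniquely solvable for every $s$ and $x$. Its shooting matrix is invertible, so the optimal control is $t\mapsto\Pi(t,s)x$ with $\Pi$ analytic. Put $\chi=\Pi C_0$ and define the **ideal plan**

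$$U_t=\bar U_t+\int_0^{t\wedge\tau}\chi(t,s)\,dW^0_s,\qquad \bar U_t=\Pi(t,0)x_0 .$$

**Lemma 4.1.** *Let $d(\epsilon)=\inf_{u\in\mathcal U^L_{ad}}\|u-U\|^2$. Then*
$$c\,d(\epsilon)-C\epsilon^2\le\mathcal D(\epsilon)\le C\,d(\epsilon)+C\epsilon^2.$$

*Proof.* Write $u_t=\mathbb Eu_t+\int_0^tu(t,s)\,dW_s$, where $W=(W^0,W^1,W^2)$, and expand $X$ and $\varphi$ in the same way. For each $s$, the kernels solve the noise-free system on $[s,T]$, started from the noise coefficient at time $s$. By Itô's isometry, $J_2$ is the cost of the means plus the integral over $s$ of the expected costs of the kernels.

Thus the minimizer over $L^2_{\mathbb F}$ is
$$u^*_t=U_t+\epsilon\int_0^t\Pi(t,s)(C_1dW^1_s+C_2dW^2_s).$$
The Hessian of $J_2$ is bounded, coercive and independent of $\epsilon$. Hence $J_2(u)-J_2(u^*)\asymp\|u-u^*\|^2$, which gives the claim. ∎

Put

$$\sigma(s)=\int_s^T\Gamma_t\chi(t,s)\,dt,\qquad g^*(t,s)=g^0(t,s)+g(t,s)\sigma(s),\qquad\Lambda=M^u-M^U .$$

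Since $dM^U=\mathbf 1_{[0,\tau]}\sigma\,dW^0$, Lemma 3.2 becomes

$$dY^u=(c^u+\mathcal Lu)\,dt+dZ,\qquad dZ=(h^*+h^\Lambda)\,dt+\epsilon\,d\Xi,\qquad Z_0=0,\tag{4.1}$$

where

$$h^*_t=\int_0^{t\wedge\tau}g^*(t,s)\,dW^0_s,\qquad h^\Lambda_t=\int_0^tg(t,s)\,d\Lambda_s .$$

Thus $h^*$ is the signal produced under the ideal plan, and $h^\Lambda$ is the signal produced by departing from it.

The *order* of a kernel $k$ is the least $j\ge0$ for which $\partial_t^jk(t,s)|_{t=s}$ is not identically zero in $s$. Let $r$ be the smaller of the orders of $g^*$ and $g$, and put

$$a(s)=\partial_t^rg^*(t,s)\big|_{t=s}:\mathbb R^{l_0}\to\mathbb R^{l_2},\qquad b(s)=\partial_t^rg(t,s)\big|_{t=s}:\mathcal E\to\mathbb R^{l_2}.$$

**(A3)** $r<\infty$. On $[0,\tau]$, the matrix $\chi(s,s)$ is injective and $a(s)$ has constant rank.

Injectivity of $\chi(s,s)$ says that every component of the disturbance calls for an immediate change in the ideal plan. By analyticity, the ranks of $a$, $b$ and $\chi(s,s)$ can drop only at finitely many times.

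**Theorem 4.2.** *Assume (A1)–(A3). If the condition in one row holds for all $s\in[0,\tau]$, then the loss has the order shown in that row as $\epsilon\to0$.*

| Case | Condition | $\mathcal D(\epsilon)\asymp$ |
|---|---|---|
| (i) | $a(s)$ is injective | $\epsilon^{1/(r+1)}$ |
| (ii) | $a(s)$ is not injective, and $\operatorname{Im}b(s)\not\subset\operatorname{Im}a(s)$ | $\epsilon^{2/(2r+3)}$ |
| (iii) | $a(s)$ is onto but not injective, and $b(s)\ne0$ | $\epsilon^{1/(2r+2)}$ |
| (iv) | $a(s)$ is onto but not injective, and $b(s)=0$ | $1$ |

*If $l_2=1$ and $b$ has constant rank on $[0,\tau]$, exactly one of these cases occurs.*

The last assertion holds because $a$ and $b$ are not both identically zero. Every rate in the table is at least $\epsilon$, so by Lemma 4.1 it suffices to prove the rates for $d(\epsilon)$.

**Remark 4.3.** Following a Brownian motion with mean-square error $\delta$ takes about $1/\delta$ nats of information. In case (i) the ideal plan reveals the disturbance by itself. In case (ii) the leader must distort her plan, but she has a quiet sensor direction to use. In case (iii) the signal $h^*$ fills every sensor direction, and each further nat costs about $\epsilon^{1/(r+1)}$, in the sense of capacity per unit cost [15]. Balancing $\delta$ against $\epsilon^{1/(r+1)}/\delta$ gives the rate.

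Fix $\phi\in C_c^\infty(1,2)$ with $\int\phi=1$ and $\int x^j\phi(x)\,dx=0$ for $1\le j\le r+1$. Put $\phi_\ell=\ell^{-1}\phi(\cdot/\ell)$. In convolutions, processes are extended by zero to negative times.

### 4.2. Lower bounds

Let $u$ be admissible and $\Delta=\|u-U\|^2$. We may assume $\Delta\le1$. By the definition of $\Lambda$,
$$\mathbb E|\Lambda_\tau-\Lambda_0|^2\le C\Delta.$$
In the rest of this subsection, all processes and norms are restricted to $[0,\tau]$.

Choose a $C^1$ orthogonal matrix $(e(s),O(s))$ with first column $e(s)$. If $a$ is not injective, choose it so that $a(s)e(s)=0$; this is possible because the rank is constant. Put

$$\beta=\int e^\top dW^0,\qquad B=\int O^\top dW^0,$$

where $B$ is absent if $l_0=1$. These are independent Brownian motions. Write $h^*=h^\beta+h^B$ accordingly, and put $h=h^\beta+h^\Lambda$. Let $\mathcal I$ be the mutual information between $\beta$ and $Y^u$.

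*Step 1: the information needed.* By Lemma A.1, $W^0=\mathcal T(U-\bar U)$ for a bounded linear operator $\mathcal T$. So $\hat W=\mathcal T(u-\bar U)$ is a function of $Y^u$, and $\|\hat W-W^0\|^2\le C\Delta$. The process

$$\hat\beta_t=e(t)^\top\hat W_t-\int_0^t\dot e^\top\hat W\,ds$$

then satisfies $\|\hat\beta-\beta\|^2\le C\Delta$. Lemma A.3(b) gives

$$1\le C\Delta\,(1+\mathcal I).\tag{4.2}$$

*Step 2: the information available.* For $\theta\in L^2_{\mathbb F}$, put

$$(\mathcal V\theta)_t=\int_0^tg^*(t,s)O(s)\theta_s\,ds,\qquad\omega=\Big(B+\int\theta\,ds,\ (\epsilon K_2)^{-1}Y^u\Big).$$

The process $\mathcal Lu$ is $\omega$-adapted because $u$ is admissible. So is $h^B+\mathcal V\theta$, which is the integral of a deterministic kernel against the first component of $\omega$. Apply Lemma A.3(a), subtracting these processes and $c^u$ from the drift of $Y^u$. For every square-integrable $\omega$-adapted $\gamma$, we obtain

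$$\mathcal I\le C\big(1+\|\theta\|^2+\epsilon^{-2}\|h-\mathcal V\theta-\gamma\|^2\big).\tag{4.3}$$

*Step 3: cases (i) and (ii).* Take $\theta=0$ and

$$\gamma_t=\int\phi_\ell(t-s)\,(dZ_s-h^B_s\,ds)=(\phi_\ell*h)_t+\epsilon\int\phi_\ell(t-s)\,d\Xi_s .$$

The last term has variance at most $C\epsilon^2/\ell$. The kernel of $h^\beta$ has order at least $j$, where $j=r$ in case (i) and $j=r+1$ in case (ii). By Lemma A.2,

$$\mathcal I\le C\big(\ell^{-1}+\epsilon^{-2}\ell^{2j+1}+\epsilon^{-2}\ell^{2r+1}\Delta\big).$$

In case (i), take $\ell=\epsilon^{1/(r+1)}$. Then $\mathcal I\le C/\ell$, and (4.2) gives $\Delta\ge c\ell$.

In case (ii), take $\ell=\epsilon^{2/(2r+3)}$. Then $\mathcal I\le C(\ell^{-1}+\Delta\ell^{-2})$. Now (4.2) gives $1\le C(\Delta/\ell+\Delta^2/\ell^2)$, so again $\Delta\ge c\ell$.

*Step 4: cases (iii) and (iv).* Take $\ell=\epsilon^{1/(r+1)}$ and $\gamma=0$. We hide the smooth part of $h$ in the noise $B$ by solving $\mathcal V\theta=\phi_\ell*h$. Both sides vanish at $0$ together with their first $r$ derivatives. The equation is therefore equivalent to

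$$a(t)O(t)\theta_t+\int_0^t\partial_t^{r+1}g^*(t,s)O(s)\theta_s\,ds=\partial_t^{r+1}(\phi_\ell*h)_t .$$

The matrix $aO$ is onto, since $a$ is onto and $ae=0$. Substituting $\theta=(aO)^+\theta'$ gives a Volterra equation of the second kind for $\theta'$. It has an adapted solution, and $\|\theta\|\le C\|\partial_t^{r+1}(\phi_\ell*h)\|$.

The kernel of $h^\beta$ has order at least $r+1$. In case (iii), Lemma A.2 gives

$$\|\theta\|^2\le C(1+\Delta/\ell),\qquad\epsilon^{-2}\|h-\phi_\ell*h\|^2\le C(\ell+\Delta/\ell).$$

So $\mathcal I\le C(1+\Delta/\ell)$ by (4.3), and (4.2) yields $\Delta\ge c\sqrt\ell$.

In case (iv), the kernel of $h^\Lambda$ also has order at least $r+1$. The same argument gives $\mathcal I\le C$, hence $\Delta\ge c$. This completes the lower bounds.

### 4.3. Upper bounds

We reverse the order of construction. We first choose a martingale $\Lambda$, which determines $Z$ through (4.1). We then find a control for which $\Lambda=M^u-M^U$.

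Let $\rho$ be the order of $g$. If $\rho<\infty$, put $b_\rho(s)=\partial_t^\rho g(t,s)|_{t=s}$. The first lemma shows how a martingale can carry a message.

**Lemma 4.4.** *Let $\rho<\infty$, and fix $k\in\mathbb N$ and $c_0>0$. Let $[t_0,t_0+\ell]$ be a sufficiently short interval, contained either in $[\tau,T]$, or in $[0,\tau]$ with $\rho=r$. Let $\pi$ be a unit row vector with $|\pi b_\rho(t_0)|\ge c_0$.*

*For every $y\in L^2(\mathcal F_{t_0};\mathbb R^k)$ there is an $\mathcal E$-valued martingale $\Theta$ on this interval such that:*

1. *$\Theta_{t_0}=0$, $\Theta$ vanishes on $\{y=0\}$, and $\|\Theta_{t_0+\ell}\|_2\le C\|y\|_2$.*
2. *If $d\Lambda=d\Theta$ on the interval, then a functional $\hat y$ of the increments of $Z$ there satisfies $|\hat y-y|\le\mathcal N$. Here $\mathcal N$ is a sum of $2k$ absolute values of centered Gaussian variables, each with standard deviation at most*

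$$C\epsilon\ell^{-\rho-1/2}+C\,\mathbf 1_{\{t_0<\tau\}}\big(\ell^{1/2}|\pi a(t_0)|+\ell^{3/2}\big).\tag{4.4}$$

*Proof.* Take a monic polynomial $\mathsf p$ of degree $\nu>\rho$ with $\mathsf p(\mathcal H)=0$. Choose $\psi\in C_c^\infty(0,1)$ such that $\psi_0=(-1)^{\nu+\rho+1}\psi^{(\nu-\rho-1)}$ equals $1$ on $[1/3,2/3]$. Put

$$w(t)=\ell^{\nu-\rho-1}\,\mathsf p(-\partial_t)\Big[\psi\Big(\frac{t-t_0}{\ell}\Big)\Big].$$

Then $\|w\|_{L^2}\le C\ell^{-\rho-1/2}$. Define $\tilde g(s)=\int_s^Tw(t)g(t,s)\,dt$, and define $\tilde g^*$ from $g^*$ in the same way.

By (3.1), $\mathsf p(\partial_t)$ annihilates $g$ and $g^*$. Integration by parts shows that $\tilde g$ and $\tilde g^*$ vanish for $s\le t_0$. They also vanish for $s\ge t_0+\ell$. Inside the interval we have

$$w=\ell^{-\rho-1}\big[(-1)^\nu\psi^{(\nu)}+O(\ell)\big],\qquad g(t,s)=b_\rho(t_0)\frac{(t-s)^\rho}{\rho!}+O(\ell^{\rho+1}),$$

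with $\psi^{(\nu)}$ evaluated at $(t-t_0)/\ell$. Hence

$$\tilde g(s)=\psi_0\Big(\frac{s-t_0}\ell\Big)b_\rho(t_0)+O(\ell).$$

If $t_0<\tau$, the same expansion holds for $\tilde g^*$, with $a(t_0)$ in place of $b_\rho(t_0)$. The stochastic Fubini theorem now gives

$$\int w\,\pi\,dZ=\int_{t_0}^{t_0+\ell}\pi\tilde g\,d\Lambda+G,$$

where $G$ is centered Gaussian with standard deviation bounded by (4.4).

Suppose first that $y$ is a nonnegative scalar. On the middle third of the interval, $|\pi\tilde g|\ge c_0/2$. Put $v=(\pi\tilde g)^\top/|\pi\tilde g|^2\in\mathcal E$ there. Let $\mu$ be the martingale of conditional expectations of the sign of a Brownian increment over the middle third, and set $d\Theta=y\,v\,d\mu$.

Property 1 follows from Itô's isometry. Since $\int\pi\tilde g\,d\Theta=\pm y$, the functional $\hat y=|\int w\,\pi\,dZ|$ satisfies $|\hat y-y|\le|G|$.

For a vector $y$, split the interval into $2k$ equal parts and send the positive and negative parts of the coordinates in turn. ∎

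The next result makes the forecast come true. It uses the classical double-or-nothing martingale. Write $\mathcal Z_t$ for the completed $\sigma$-field generated by $Z$ up to time $t$.

**Proposition 4.5.** *Let $\Lambda$ be an $\mathcal E$-valued martingale on $[0,\tau]$ with $\Lambda_0=0$, and define $Z$ by (4.1). Let $\hat W$ be a $(\mathcal Z_t)$-adapted process on $[0,\tau]$. Suppose that, for some finite partition, its restriction to each $[t_j,t_{j+1})$ is $\mathcal Z_{t_j}$-measurable. If*

$$\|\Lambda_\tau\|_2^2\le\delta,\qquad\sup_{t\le\tau}\|\hat W_t-W^0_t\|_2^2\le\delta,$$

*then $d(\epsilon)\le C(\delta+\epsilon^2)$.*

*Proof.* *Step 1: a provisional control.* Put

$$\tilde u_t=\bar U_t+\chi(t,t\wedge\tau)\hat W_{t\wedge\tau}-\int_0^{t\wedge\tau}\partial_s\chi(t,s)\hat W_s\,ds .$$

The same formula with $W^0$ in place of $\hat W$ gives $U$. Hence $\|\tilde u-U\|^2\le C\delta$.

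If $\rho=\infty$, then $g=0$ and $Z$ does not depend on $\Lambda$. In that case take $u=\tilde u$ and go to Step 4.

Otherwise, put $M=M^U+\Lambda$ and $m_0=\int_0^T\Gamma\tilde u\,dt$. The variable $m_0$ is $\mathcal Z_\tau$-measurable, and $D_0=M_\tau-m_0$ satisfies $\|D_0\|_2\le C\sqrt\delta$. We will extend $M$ until its value is known exactly from $Z$. Since $M^U$ is constant after $\tau$, this is the same as extending $\Lambda$.

*Step 2: removing the discrepancy.* Fix a short interval $[s_0,\tau']\subset(\tau,T)$ on which $b_\rho$ does not vanish. Keep $M$ constant on $[\tau,s_0]$. Divide $[s_0,\tau')$ into stages $[s_{k-1},s_k]$, $k\ge1$, with lengths proportional to $k^{-2}$. We construct $\mathcal Z_{s_k}$-measurable variables $m_k\in\mathcal E$ and write $D_k=M_{s_k}-m_k$.

In the first half of stage $k$, apply Lemma 4.4 to $y=\eta D_{k-1}$, written in an orthonormal basis of $\mathcal E$. The constant $\eta>0$ is fixed so small that the resulting increment $\Theta_k$ of $M$ satisfies $\|\Theta_k\|_2\le\frac14\|D_{k-1}\|_2$. We obtain an estimate $\hat D_k=\hat y/\eta$ with $|\hat D_k-D_{k-1}|\le\mathcal N_k$. Here $\mathcal N_k$ is a sum of a fixed number of absolute values of centered Gaussians, each with standard deviation at most $C\epsilon k^{2\rho+1}$. Put

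$$\vartheta_k=\epsilon k^{2\rho+2},\qquad m_k=m_{k-1}+\hat D_k\mathbf 1_{\{|\hat D_k|>\vartheta_k\}},\qquad D_k'=D_{k-1}+\Theta_k-(m_k-m_{k-1}).$$

In the second half, let $\zeta_k$ be the sign of a Brownian increment over that half, and set $dM_t=D_k'\,d\,\mathbb E[\zeta_k\mid\mathcal F_t]$. Then $D_k=(1+\zeta_k)D_k'$. So the discrepancy is either doubled or removed.

Let $E_k=\{D_{k-1}\ne0\}\cup\{\mathcal N_k>\vartheta_k\}$. Outside $E_k$, both $\Theta_k$ and the update of $m$ vanish, so $D_k'=0$. Therefore

$$|D_k'|\le|\Theta_k|+(\mathcal N_k+\vartheta_k)\mathbf 1_{E_k},\qquad\mathbb P(E_{k+1})\le\tfrac12\mathbb P(E_k)+Ce^{-ck^2}.$$

The second inequality gives $\mathbb P(E_k)\le C2^{-k}$. By Hölder's inequality,

$$\|D_k\|_2=\sqrt2\,\|D_k'\|_2\le\tfrac12\|D_{k-1}\|_2+C\epsilon\,k^{2\rho+2}2^{-k/4}.$$

Summing over $k$ yields $\sum_{k\ge0}\|D_k\|_2\le C(\sqrt\delta+\epsilon)$.

The increment of $M$ over stage $k$ is $\Theta_k+\zeta_kD_k'$, and these increments are summable in $L^2$. Thus $M$ extends to a square-integrable martingale on $[0,\tau']$, and $m_k\to M_{\tau'}$ in $L^2$. It follows that $M_{\tau'}$ is $\mathcal Z_{\tau'}$-measurable and

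$$\|M_{\tau'}-m_0\|_2\le C(\sqrt\delta+\epsilon).$$

*Step 3: fulfilling the forecast.* Keep $M$ constant after $\tau'$, and put

$$u_t=\tilde u_t+\mathbf 1_{[\tau',T]}(t)\,\Gamma_t^\top\Big(\int_{\tau'}^T\Gamma\Gamma^\top ds\Big)^{+}(M_{\tau'}-m_0).$$

Then $\int_0^T\Gamma u\,dt=M_{\tau'}$, so $M^u=M$. The process $Z$ that we constructed is therefore the one associated with $u$ in (4.1). Also $\|u-U\|^2\le C(\delta+\epsilon^2)$.

*Step 4: admissibility.* There is a finite partition of $[0,T]$ such that $u$ is $\mathcal Z_{t_j}$-measurable on each $[t_j,t_{j+1})$. Suppose $Z$ is $Y^u$-adapted up to $t_j$. Then $u$ is $Y^u$-adapted on $[0,t_{j+1})$. By (4.1), $Z$ is $Y^u$-adapted up to $t_{j+1}$. Induction gives $u\in\mathcal U^L_{ad}$. ∎

It remains to choose $\Lambda$ and $\hat W$.

*Case (i).* Take $\Lambda=0$ and $\ell=\epsilon^{1/(r+1)}$. On $[0,\tau]$, put

$$z_t=\partial_t^rh^*_t=\int_0^t\partial_t^rg^*(t,s)\,dW^0_s,\qquad\hat z_t=\int\phi_\ell^{(r)}(t-s)\,dZ_s .$$

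Then $\hat z_t=(\phi_\ell*z)_t+\epsilon\int\phi_\ell^{(r)}(t-s)\,d\Xi_s$. Since $\|z_t-z_{t'}\|_2^2\le C|t-t'|$, we get

$$\|\hat z_t-z_t\|_2^2\le C(\ell+\epsilon^2\ell^{-2r-1})\le C\ell .$$

The kernel of $z$ equals the injective matrix $a$ on the diagonal. Lemma A.1 gives a causal operator $\mathcal T$ with $W^0=\mathcal Tz$. The process $\hat W=\mathcal T\hat z$ has mean-square error at most $C\ell$, and it uses $Z$ with delay $\ell$. Proposition 4.5 yields $d(\epsilon)\le C\ell$.

*Cases (ii) and (iii).* Here $\rho=r$. We choose a window length $\ell$, a block length $\delta\ge\ell$, and unit rows $\pi(s)$ with $|\pi(s)b(s)|\ge c_0$, as follows.

- In case (ii), take $\delta=\ell=\epsilon^{2/(2r+3)}$ and require $\pi(s)a(s)=0$. A uniform $c_0$ exists by compactness, because $a$ has constant rank and $\operatorname{Im}b\not\subset\operatorname{Im}a$.
- In case (iii), take $\ell=\epsilon^{1/(r+1)}$ and $\delta=\sqrt\ell$.

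In both cases the quantity (4.4) is at most $C\delta$.

Put $t_j=j\delta$ and $\hat W_0=0$, and keep $\hat W$ constant between grid points. Whenever $t_{j+1}\le\tau$, use Lemma 4.4 on $[t_j,t_j+\ell]$ to send the leader's current error, and update her estimate:

$$y_j=\sqrt\delta\,(W^0_{t_j}-\hat W_{t_j}),\qquad\hat W_{t_{j+1}}=\hat W_{t_j}+\hat y_j/\sqrt\delta .$$

Keep $\Lambda$ constant outside these windows. Then

$$W^0_{t_{j+1}}-\hat W_{t_{j+1}}=(W^0_{t_{j+1}}-W^0_{t_j})+(y_j-\hat y_j)/\sqrt\delta .$$

The errors do not accumulate, and $\sup_t\|\hat W_t-W^0_t\|_2^2\le C\delta$. By orthogonality of martingale increments,

$$\|\Lambda_\tau\|_2^2\le C\sum_j\|y_j\|_2^2\le C\delta .$$

Proposition 4.5 yields $d(\epsilon)\le C\delta$.

*Case (iv).* The deterministic control $\bar U$ is admissible, so $d(\epsilon)\le C$. This completes the proof of Theorem 4.2. ∎

## 5. Application to multi-agent formation control

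We consider a terminal-cost version of the formation in [9, Section 5], with a random target. The leader $X^L$, the followers $X^1,\dots,X^N$ and the target $X^d$ are planar double integrators. Each state consists of a position and a velocity.

The robots control their accelerations and may be perturbed by noise of size $\epsilon$, as in (2.1). The target's velocity has increments $\mathbf 1_{[0,\tau]}\Sigma\,dW^0$, where $\Sigma\in\mathbb R^{2\times l_0}$ is injective. With weights $w_{ij}\ge0$, for $j\in\{L,1,\dots,N\}\setminus\{i\}$, the costs are

$$J_{1i}=\mathbb E\Big[\sum_jw_{ij}|X^i_T-X^j_T-d_{ij}|^2+\int_0^T|u_{1i}|^2dt\Big],\qquad J_2=\mathbb E\Big[|X^L_T-X^d_T|^2+\int_0^T|u|^2dt\Big].$$

The offsets $d_{ij}$ are absorbed by a constant state coordinate. The leader has one scalar sensor. It reads the horizontal velocity or the horizontal position of a single follower $i_0$.

**Corollary 5.1.** *Suppose that a directed path of edges with positive weights leads from $i_0$ to the leader. For every $0<\tau<T$, the loss has the following exact order.*

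| Random acceleration of the target | Velocity sensor | Position sensor |
|---|---|---|
| Along one line that is not vertical | $\epsilon^{1/2}$ | $\epsilon^{1/3}$ |
| Along the vertical line | $\epsilon^{2/5}$ | $\epsilon^{2/7}$ |
| In the whole plane ($l_0=2$) | $\epsilon^{1/4}$ | $\epsilon^{1/6}$ |

*Proof.* In the noise-free game on $[s,T]$, the two planar coordinates decouple, so we treat one of them. Put $\mathbf e_t=(T-t,1)^\top$ and $\mathcal G=\int_s^T\mathbf e_t\mathbf e_t^\top dt>0$. Let $L$ be the $N\times N$ matrix with $L_{ii}=\sum_jw_{ij}$ and $L_{ij}=-w_{ij}$ for $j\ne i$. Let $w_L=(w_{iL})_i$.

Suppose that the robots start from zero, the offsets are zero, and the leader ends at $x\in\mathbb R^2$. The followers' first-order conditions are

$$u_{1i}(t)=\mathbf e_t^\top\mu_i,\qquad(I+L\otimes\mathcal G)\mu=w_L\otimes x .$$

For $\lambda>0$, the matrix $I+\lambda L$ is strictly diagonally dominant with nonpositive off-diagonal entries. Its inverse is nonnegative. The $(i,j)$ entry of the inverse is positive when $i=j$ or a path leads from $i$ to $j$.

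Diagonalizing $\mathcal G$ shows that $I+L\otimes\mathcal G$ is invertible. So the game with zero data has only the zero equilibrium, for every $s$. Hence the upper block of $e^{\mathcal H(s-T)}\binom I{G_1}$ is always invertible. The lower block times this inverse solves (2.2), which proves (A2).

After a unit jump in the target's velocity at time $s$, the leader's optimal control is $\mathbf e_t^\top(I+\mathcal G)^{-1}\mathbf e_s$. Thus $\chi(s,s)$ is a positive multiple of $\Sigma$, and is injective. Her terminal state is $x=\mathcal G(I+\mathcal G)^{-1}\mathbf e_s$. Let $(\lambda_k,q_k)$, $k=1,2$, be orthonormal eigenpairs of $\mathcal G$. The acceleration of follower $i_0$ at time $s$ is then

$$\alpha(s)=\sum_{k=1}^2(\mathbf e_s^\top q_k)^2\,\frac{\lambda_k}{1+\lambda_k}\,\big[(I+\lambda_kL)^{-1}w_L\big]_{i_0}>0 .$$

The target enters neither the followers' costs nor the sensor, so $g^0=0$. By (3.1), the first derivative of $g$ that can be nonzero on the diagonal is the sensed follower's horizontal acceleration. It is the first derivative for the velocity sensor and the second for the position sensor.

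Since the leader can move horizontally, $\alpha(s)>0$ shows that $b(s)\ne0$, with $r=1$ and $r=2$ respectively. Moreover $a(s)=\alpha(s)\,(1,0)\Sigma$. So (A3) holds, and the three rows are cases (i), (ii) and (iii) of Theorem 4.2. ∎

**Remark 5.2.** The dynamics and the costs split into a horizontal and a vertical problem. Nevertheless, the loss with both disturbances is of larger order than the sum of the two separate losses. The followers' forecast of the leader's horizontal motion occupies the only channel through which she could learn the vertical one.

**Remark 5.3.** In this example the uncontrolled observation is independent of $W^0$. Any control adapted to it has $\|u-U\|^2\ge\|U-\bar U\|^2>0$, so its loss stays bounded away from zero. The enlarged admissible set of [9] therefore changes the leader's value. Her error in estimating the target also depends on her control, so it cannot be split off from her cost as a constant.

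## 6. Conclusion

Under (A1)–(A3), we have found the exact order of a less informed leader's loss in four cases, which cover all scalar sensors when $b$ has constant rank. The exponent depends on how quickly the disturbance and the followers' forecasts reach the sensor, and on whether the ideal plan leaves a sensor direction free.

Several questions remain open. We have not identified the leading constants or shown that an optimal admissible control exists. The upper bounds use the time after $\tau$, and a disturbance that persists until $T$ would require a separate analysis near the horizon. Finally, for vector sensors the theorem omits the case in which $a$ is neither injective nor onto and $\operatorname{Im}b\subset\operatorname{Im}a$. If $b$ does not vanish on $[0,\tau]$, our proofs then give only

$$c\,\epsilon^{2/(2r+3)}\le\mathcal D(\epsilon)\le C\,\epsilon^{1/(2r+2)}.$$

## Appendix A. Auxiliary estimates

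Throughout the Appendix, time runs over $[0,\tau]$.

**Lemma A.1.** *Let $k(t,s)$ be a $C^1$ kernel with $k(t,t)$ injective, and let $z_t=\int_0^tk(t,s)\,dW^0_s$. Then $W^0=\mathcal Tz$ for a deterministic causal linear operator $\mathcal T$. This operator is bounded both for $\|\cdot\|$ and for $\sup_t\|\cdot\|_2$.*

*Proof.* Integration by parts gives

$$W^0_t=k(t,t)^+\Big(z_t+\int_0^t\partial_sk(t,s)W^0_s\,ds\Big).$$

This is a Volterra equation of the second kind with bounded kernel. Take $\mathcal T$ to be its solution operator. ∎

**Lemma A.2.** *Let $k(t,s)$ have bounded $t$-derivatives up to order $r+2$, and let its order be at least $j\in\{r,r+1\}$. Let $\Theta$ be a square-integrable martingale, and put $h_t=\int_0^tk(t,s)\,d\Theta_s$ and $v=\mathbb E|\Theta_\tau-\Theta_0|^2$. For $\ell\le1$,*

$$\|h-\phi_\ell*h\|^2\le C\ell^{2j+1}v,\qquad\|\partial_t^{r+1}(\phi_\ell*h)\|^2\le C\ell^{\,j-r-1}v .$$

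*Proof.* By Itô's isometry, it suffices to prove the corresponding bounds in $L^2(dt)$ for $k_s(t)=k(t,s)\mathbf 1_{\{t\ge s\}}$, uniformly in $s$.

The difference $k_s-\phi_\ell*k_s$ vanishes before $s$ and is $O(\ell^j)$ on $[s,s+2\ell]$. Afterwards it is $O(\ell^{r+2})$, by Taylor's formula and the vanishing moments of $\phi$. This proves the first bound.

The distribution $\partial_t^{r+1}k_s$ is a bounded function plus a Dirac mass at $s$. The mass has bounded weight, and it is absent when $j=r+1$. Since $\|\phi_\ell\|_{L^2}^2=C/\ell$, the second bound follows. ∎

**Lemma A.3.** *Let $\mathcal I(\cdot\,;\cdot)$ denote mutual information.*

*(a) Let $(\beta,B')$ be an $\mathbb F$-Brownian motion, and let $\omega=B'+\int\theta\,ds$ with $\theta\in L^2_{\mathbb F}$. Then $\mathcal I(\beta;\omega)\le\frac12\|\theta-\gamma\|^2$ for every square-integrable $\omega$-adapted $\gamma$.*

*(b) Let $\beta$ be a scalar Brownian motion, and let $\hat\beta$ be a function of $Y$ with $\|\hat\beta-\beta\|^2\le D$. Then $1\le CD\,(1+\mathcal I(\beta;Y))$.*

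*Proof.* (a) This is a form of the formula in [6]. We use the following standard fact [4]. If a process is a Brownian motion plus an adapted square-integrable drift, the relative entropy of its law with respect to Wiener measure is at most half the squared norm of the drift. Equality holds when the drift is adapted to the process itself.

So the law of $(\beta,\omega)$ has relative entropy at most $\frac12\|\theta\|^2$. Let $\check\theta$ be the projection of $\theta$ onto the filtration of $\omega$. By the innovation representation, the law of $\omega$ has relative entropy $\frac12\|\check\theta\|^2$. Since $\beta$ has Wiener law, the difference of the two entropies is $\mathcal I(\beta;\omega)$. Finally,

$$\|\theta\|^2-\|\check\theta\|^2=\|\theta-\check\theta\|^2\le\|\theta-\gamma\|^2 .$$

(b) This is the bound of [7]. The first $k$ Karhunen–Loève coefficients of $\beta$ are independent Gaussians with variances at least $c/k^2$. The corresponding coefficients of $\hat\beta$ estimate them with total mean-square error at most $D$. The Gaussian maximum-entropy inequality and concavity of the logarithm give

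$$\mathcal I(\beta;Y)\ge\frac k2\log\frac{c}{kD}.$$

Taking $k=\lfloor c/(3D)\rfloor$ yields $\mathcal I(\beta;Y)\ge c/(6D)-1/2$. This bound is trivial when $k=0$. ∎
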